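# Shape and Size Control of Circular Formations by a Single Vehicle using Bearing-only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a circular formation of $n$ vehicles in $\mathbb R^d$, each of which measures only the bearings of its two neighbors in a private frame. The sign law of Zhao, Lin, Peng, Chen and Lee regulates the angles of such a formation and leaves its shape and size free. We show that changing the law of one vehicle suffices to control both. This leader applies a memoryless, time-varying function of its two bearings, while each follower knows only its own target angle. We assume that the vehicles are distinct, that no three consecutive ones are collinear and, if $d=2$, that no two follower angles add up to $2\pi$. On compact sets, the leader can then impose any smooth flow that preserves the follower angles, to any accuracy, without leaving an arbitrarily small ball. Consequently it can make the formation converge, without collisions, to a translate of the prescribed polygon. The initial angle errors must be small. The initial shape and size are unknown, and may range over any compact set that avoids a fixed null set in the connected component of the target. The planar angle condition is necessary as long as the followers hold their angles. The laws come from an approximation argument, and we give no bound on the convergence time.

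**Index Terms.** Bearing-only measurement; circular formation; nonholonomic system; output feedback; shape control

## I. Introduction

A camera tells a vehicle in which direction a neighbor lies, but not how far away it is. If the vehicles also lack a common reference direction, the natural quantities to regulate are angles. Basiri, Bishop and Jensfelt [1] stabilized triangles by moving each vehicle along the bisector of its angle. Zhao, Lin, Peng, Chen and Lee extended this idea to circular formations of any number of vehicles [2]. In [3] they obtained local finite-time convergence from the signs of the angle errors.

Two limitations are pointed out in [3]. Feeding back bearings directly, with no position estimator, leaves the distances uncontrolled. Moreover, the angles of a polygon do not determine its shape when $n>3$. The authors concluded that shape control calls for a richer sensing graph.

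Later work has mostly taken that route. Bearing rigidity [4] and angle rigidity [5]–[7] identify graphs on which the constraints determine the shape. In the plane these graphs have at least $2n-3$ edges, and the size must be fixed by other means. Rigidity can be relaxed when the vehicles share a frame and track persistently exciting bearings [8]. The recent work [9] treats planar formations on connected graphs without a common orientation. In all of these designs, the desired shape is written into the laws of the individual vehicles.

In this paper we keep the circular graph, and we keep the law of [3] at all vehicles but one. No distance is measured or estimated, and there is no communication, common frame or common clock. Consider polygons with distinct vertices, no three consecutive ones collinear. In the plane, assume also that no two follower angles add up to $2\pi$, which is true of every strictly convex polygon. In dimension $d\ge3$ no such condition is needed. We prove the following.

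1. The leader can approximate, on compact sets, every smooth flow on the manifold of formations with the prescribed follower angles (Theorem 1).
2. It can bring the formation to the prescribed shape, size and orientation without collisions. This holds for small initial angle errors, and on compact subsets of the target's component that avoid a null set. A periodic law gives exponential convergence to an arbitrarily small oscillation near the target (Theorem 2).

If the planar condition fails, almost no formation can reach the target while the followers hold their angles (Theorem 3).

The reason is that a follower which holds its angle can move only along its bisector. This is a nonholonomic constraint, so the formation resembles a vehicle with trailers [10] more than the linear leader-follower networks of [11]. We show that this system is controllable and that it is observable from the leader's bearings. We then show that memoryless feedback can exploit both properties.

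The last step builds on known ideas. Oscillatory inputs generate Lie brackets [12], and brackets reveal derivatives of a measured output, as in extremum seeking [13] and distance-only formation control [14]. Coron [15] studied time-varying output feedback for controllable and observable systems. Approximating flows through a dense Lie algebra follows Agrachev and Sarychev [16].

Section II collects the tools, and Section III states the problem. Section IV contains the analysis and the main results. Examples and conclusions follow in Sections V and VI.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$. In the plane, $R(\alpha)$ is the counterclockwise rotation by $\alpha$, and $g^\perp=R(\pi/2)g$. For a vector field $X$, we write $Xf$ for the derivative of a function $f$ along $X$, and $e^{tX}$ for the flow. The bracket is $[X,Y]=XY-YX$. Smooth functions and fields are given the topology of uniform convergence of all derivatives on compact sets.

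A submanifold $S$ *carries* a distribution $D$ if $D_z\subset T_zS$ for all $z\in S$. If $\pi$ is a submersion and $S$ carries $\ker d\pi$, then locally $S=\pi^{-1}(S')$ for a submanifold $S'$, by the constant rank theorem.

### B. Driftless Systems

Consider $\dot z=\sum_j u_jF_j(z)$ on a connected manifold. The system is *bracket generating* if the $F_j$ and their iterated brackets span every tangent space. This property depends only on the distribution spanned by the $F_j$. We use three classical results.

**Lemma 1** (Nagano, Chow; see [17]). *Let the fields be analytic. The manifold is partitioned into connected immersed analytic submanifolds, called leaves, whose tangent spaces are spanned by the fields and their iterated brackets. If the system is bracket generating, piecewise constant inputs join any two points. In that case, for every $\rho>0$, the inputs with $\int\|u\|\,dt\le\rho$ reach a neighborhood of the initial point.*

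**Lemma 2** ([12]; see also [16]). *Let $W$ be a linear combination of smooth fields $G_1,\dots,G_r$ and their iterated brackets. Suppose $e^{tW}$ is defined on a compact set $K$ for $0\le t\le T$. Then there are bounded piecewise continuous functions $\alpha_j(t)$ for which the flow of $\sum_j\alpha_j(t)G_j$ is arbitrarily close to $e^{tW}$, uniformly on $K\times[0,T]$.*

Lifting fields to the tangent bundle preserves brackets. Hence in Lemma 2 the first derivatives with respect to the initial point can be approximated at the same time.

**Lemma 3** (Nachbin [18]). *Let $\mathcal A$ be an algebra of smooth functions on a manifold that contains the constants and separates points. If no nonzero tangent vector annihilates all of $\mathcal A$, then $\mathcal A$ is dense in the smooth functions.*

## III. Problem Statement

### A. Circular Formation with One Leader

Let $n\ge3$ and $d\ge2$. The positions are $z_0,\dots,z_{n-1}\in\mathbb R^d$, with indices modulo $n$. Vehicle $0$ is the leader and the others are followers. Put
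$$\ell_i=\|z_{i+1}-z_i\|,\quad g_i=\frac{z_{i+1}-z_i}{\ell_i},\quad P_i=I-g_ig_i^{\mathrm T},\quad b_i=g_i-g_{i-1}.$$
The angle at vehicle $i$ satisfies $\cos\theta_i=-g_i^{\mathrm T}g_{i-1}$, and $b_i$ points along its bisector. For $d\ge3$ we take $\theta_i\in[0,\pi]$. For $d=2$ we take $\theta_i\in[0,2\pi)$ with $g_i=-R(\theta_i)g_{i-1}$, as in [3].

A formation is *admissible* if its vehicles are distinct and no three consecutive ones are collinear. The target is a polygon $z^*$ with angles $\theta_i^*$.

**Assumption 1.** The target is admissible.

**Assumption 2.** If $d=2$, then $\theta_i^*+\theta_j^*\ne2\pi$ for all followers $i,j$.

### B. Control Law

The followers use the law of [3]:
$$\dot z_i=\operatorname{sgn}(\varepsilon_i)\,b_i,\qquad \varepsilon_i=\cos\theta_i-\cos\theta_i^*,\qquad 1\le i\le n-1. \tag{1}$$
The leader uses a law
$$\dot z_0=u=U(t,y),\qquad y=(g_0,g_{n-1}), \tag{2}$$
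which is piecewise continuous in $t$ and smooth in $y$. Since (1) is the same in every frame, we write all vectors in the leader's frame.

A *solution* is an absolutely continuous curve satisfying (2) and $\dot z_i=\eta_ib_i$ almost everywhere. Here $\eta_i=\operatorname{sgn}(\varepsilon_i)$ if $\varepsilon_i\ne0$, and $\eta_i\in[-1,1]$ otherwise. This includes all Filippov solutions.

**Remark 1.** The leader needs a clock and a private frame that does not rotate. The function $U$ is designed in advance from $z^*$ and a set of possible initial formations. Follower $i$ needs only $\cos\theta_i^*$.

### C. Error Dynamics

For velocities $v_0=u$ and $v_i=\eta_ib_i$, the identity $\ell_i\dot g_i=P_i(v_{i+1}-v_i)$ gives
$$
\begin{aligned}
\ell_0\dot g_0&=P_0(\eta_1g_1-u),\\
\ell_i\dot g_i&=P_i(\eta_{i+1}g_{i+1}+\eta_ig_{i-1}),\qquad 1\le i\le n-2,\\
\ell_{n-1}\dot g_{n-1}&=P_{n-1}(u+\eta_{n-1}g_{n-2}).
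\end{aligned} \tag{3}
$$
Put $\chi_i=g_{i-1}^{\mathrm T}P_ig_{i+1}$. The vector of follower errors then obeys
$$\dot\varepsilon=-A\eta+Bu. \tag{4}$$
The matrix $A$ is symmetric and tridiagonal, with $[A]_{i(i+1)}=\chi_i/\ell_i$. The first row of $B$ is $(P_0g_1)^{\mathrm T}/\ell_0$, the last is $-(P_{n-1}g_{n-2})^{\mathrm T}/\ell_{n-1}$, and the others vanish. The next two lemmas adapt the Lyapunov argument of [3].

**Lemma 4.** *Suppose all $\ell_i>0$ and no follower is collinear with its neighbors. Then $A$ is positive definite, and*
$$\sum_{i=0}^{n-1}\ell_i\|\dot g_i\|^2=-u^{\mathrm T}\dot b_0-\eta^{\mathrm T}\dot\varepsilon. \tag{5}$$

*Proof.* The left side equals $\sum_i\dot g_i^{\mathrm T}(v_{i+1}-v_i)=-\sum_iv_i^{\mathrm T}\dot b_i$. Since $\|b_i\|^2=2+2\cos\theta_i$, we have $b_i^{\mathrm T}\dot b_i=\dot\varepsilon_i$, which proves (5). For $u=0$ the right side is $\eta^{\mathrm T}A\eta$. If it vanishes, all $\dot g_i$ vanish, and (3) gives $\eta_1=0$, $\eta_2=0$, and so on. ∎

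Let $x=(z_1-z_0,\dots,z_{n-1}-z_0)$ denote the formation up to translation.

**Lemma 5.** *For each compact set $\Omega$ of admissible $x$ there are $\bar u,\kappa>0$ with the following property. While $x\in\Omega$ and $\|u\|\le\bar u$, the function $V=\sum_i|\varepsilon_i|$ satisfies $\dot V\le-\kappa$ at almost every time at which $V>0$.*

*Proof.* Almost everywhere on $\{\varepsilon_i=0\}$ we have $\dot\varepsilon_i=0$. Hence $\dot V=\eta^{\mathrm T}\dot\varepsilon$ almost everywhere. On $\Omega$ there are $\mu,\beta>0$ with $\dot V\le-\mu\|\eta\|^2+\beta\|\eta\|\|u\|$. Since $\|\eta\|\ge1$ when $V>0$, we may take $\bar u=\mu/(2\beta)$ and $\kappa=\mu/2$. ∎

By Lemma 4, the admissible $x$ with $\varepsilon=0$ form an analytic manifold of dimension $(d-1)(n-1)$. Let $\mathcal X$ be the connected component containing the target $x^*$. Let $\mathcal M=\mathbb R^d\times\mathcal X$ be the corresponding set of formations $z=(z_0,x)$.

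If the leader is slow, a solution that reaches $\mathcal M$ keeps $\varepsilon=0$, and then $\eta=A^{-1}Bu$. It therefore obeys the analytic driftless system
$$\dot z=F_u(z)=\sum_{j=1}^du_jF_j(z). \tag{6}$$
The distribution $D$ spanned by the $F_j$ consists of the tangent vectors to $\mathcal M$ with $v_i\parallel b_i$ for every follower.

## IV. Analysis of Formation Controllability and Behavior

Assumption 1 is in force throughout this section.

### A. Controllability in the Plane

Let $d=2$. On $\mathcal M$ we have $g_i=R(\phi)g_i^*$ for a common angle $\phi$. The closing condition $\sum_i\ell_ig_i^*=0$ makes $\ell_0$ and $\ell_{n-1}$ linear functions of $\ell=(\ell_1,\dots,\ell_{n-2})$. Thus $\phi$, $\ell$ and $\zeta=R(-\phi)z_1$ are coordinates on $\mathcal M$.

The vector $\ell$ ranges over an open convex cone, minus the subspaces where two nonadjacent vehicles coincide. These have codimension two, because both arcs between such vehicles contain nonparallel edges. Hence $\mathcal X$ consists of all admissible polygons with the target angles.

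Put $\omega=\dot\phi$ and $\tau_i=-\cot(\theta_i^*/2)$. Then $\tau_i\ne0$, and Assumption 2 says that $\tau_i+\tau_j\ne0$ for all followers. A follower's velocity has the same normal component $a_i$ on both of its edges:
$$(g_i^\perp)^{\mathrm T}v_i=(g_{i-1}^\perp)^{\mathrm T}v_i=a_i,\qquad g_i^{\mathrm T}v_i=-g_{i-1}^{\mathrm T}v_i=\tau_ia_i.$$
For the leader we keep two separate numbers, $a_0=(g_0^\perp)^{\mathrm T}u$ and $a_n=(g_{n-1}^\perp)^{\mathrm T}u$. Then
$$a_{i+1}=a_i+\omega\ell_i\quad(0\le i\le n-1),\qquad \dot\ell_i=-\tau_ia_i-\tau_{i+1}a_{i+1}\quad(1\le i\le n-2). \tag{7}$$
In particular, with $L$ the perimeter,
$$\omega L=a_n-a_0. \tag{8}$$
The map $u\mapsto(a_1,\omega)$ is therefore invertible. With these inputs, (6) becomes
$$\dot\phi=\omega,\qquad \dot\ell=\omega N\ell+a_1c,\qquad \dot\zeta=-\omega R(\pi/2)\zeta+a_1c'. \tag{9}$$
Here $N$, $c$ and $c'\ne0$ are constant, and $N$ is real and triangular. So the formation is a linear system in which the orientation plays the role of time.

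**Lemma 6.** *For $d=2$, under Assumption 2, system (6) is bracket generating.*

*Proof.* Suppose $(N,c)$ is not controllable. Then there are $\lambda$ and $p\ne0$ with $p^{\mathrm T}N=\lambda p^{\mathrm T}$ and $p^{\mathrm T}c=0$. Equivalently, $p^{\mathrm T}\dot\ell=\lambda\omega\,p^{\mathrm T}\ell$ identically. Substitute (7) and compare the coefficients of $a_1,\dots,a_{n-1}$. With $p_0=p_{n-1}=0$, the condition becomes
$$(\lambda-\tau_i)p_i=(\lambda+\tau_i)p_{i-1},\qquad 1\le i\le n-1. \tag{10}$$
If $p_j$ is the first nonzero entry and $p_{k-1}$ the last, then $\lambda=\tau_j=-\tau_k$. This contradicts Assumption 2.

The pair $(-R(\pi/2),c')$ is also controllable. Its eigenvalues are not real, so the combined pair $(\hat N,\hat c)$ for $(\ell,\zeta)$ is controllable. Bracketing the $a_1$-field repeatedly with the $\omega$-field gives the constant fields $\pm\hat N^k\hat c$. Together with the $\omega$-field, they span the tangent space. ∎

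### B. Controllability in Space

For $d\ge3$ a vehicle can turn the bisector of its neighbor without changing that neighbor's angle. We use this in the following form.

$(\ast)$ Fix a unit vector $g$ and $\theta\in(0,\pi)$. The unit vectors $g'$ with $g^{\mathrm T}g'=-\cos\theta$ form a sphere of dimension $d-2\ge1$. As $g'$ runs through any open piece of it, the vectors $g-g'$ span $\mathbb R^d$.

Indeed, their affine hull is the hyperplane $\{b:g^{\mathrm T}b=1+\cos\theta\}$, which misses the origin.

**Lemma 7.** *For $d\ge3$, system (6) is bracket generating.*

*Proof.* We show that every leaf is open.

*Step 1: open chains.* For $1\le k\le n-2$, let $\mathcal C_k$ be the manifold of chains $(z_k,\dots,z_{n-1})$ with nonzero edges and the target angles at the interior vertices. Let $D^k$ consist of its tangent vectors with $v_i\parallel b_i$ at the interior vertices. The proof of Lemma 4 applies to a chain with both ends fixed. Hence any end velocities $v_k=v$ and $v_{n-1}=v'$ extend to a unique element $H_k(v,v')$ of $D^k$, linear in $(v,v')$.

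We claim that a submanifold $S\subset\mathcal C_k$ carrying $D^k$ is open. For $k=n-2$ this is clear, since $D^k$ is the whole tangent space.

For smaller $k$, let $\pi:\mathcal C_k\to\mathcal C_{k+1}$ forget $z_k$. This is a submersion whose fibers are cones with apex $z_{k+1}$. Since $\ker d\pi\subset D^k$, locally $S=\pi^{-1}(S')$. We can always choose $v_k$ so as to preserve $\theta_{k+1}$. Therefore $H_{k+1}(b_{k+1},0)$ and all $H_{k+1}(0,v')$ are tangent to $S'$. Varying $z_k$ in the fiber and using $(\ast)$ shows that $S'$ carries $D^{k+1}$. The claim follows by descending induction.

*Step 2: closing the chain.* Let $S$ be a leaf of (6), and let $\pi:\mathcal M\to\mathcal C_1$ forget $z_0$. Suppose that $\chi_{n-1}=g_0^{\mathrm T}P_{n-1}g_{n-2}\ne0$ at a point of $S$.

Since $g_0\perp P_0g_1$, the two nonzero rows of $B$ are independent there. The leader can thus preserve both $\theta_1$ and $\theta_{n-1}$ under any motion of the chain. So $\pi$ is locally a submersion with $\ker d\pi\subset D$. Locally $S=\pi^{-1}(S')$, and $H_1(b_1,0)$ is tangent to $S'$.

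The fibers have dimension $d-2$, and $g_0$ is not tangent to them because $\chi_{n-1}\ne0$. Hence $z_0\mapsto g_0$ is a local diffeomorphism from each fiber to the sphere in $(\ast)$, with $g=g_1$. We conclude that
$$H_1(v,0)\ \text{is tangent to } S'\ \text{for all } v\in\mathbb R^d. \tag{11}$$
Symmetrically, all $H_1(0,v')$ are tangent to $S'$ near a point with $\chi_0\ne0$. By Step 1, $S$ is open unless $\chi_0\chi_{n-1}$ vanishes identically on it. In that case one factor vanishes identically, by analyticity. By symmetry it remains to exclude $\chi_0\equiv0$.

*Step 3: consequences of $\chi_0\equiv0$.* On $S$ the input $u=g_{n-1}$ has $Bu=0$, so it moves the leader alone along a line. During this motion $g_0$ sweeps an arc of the unit circle of $\operatorname{span}\{g_0,g_{n-1}\}$, while $g_1^{\mathrm T}g_0$ is constant. Hence $g_1$ is orthogonal to the plane $\Pi$ through $z_{n-1},z_0,z_1$. With $w=z_1-z_{n-1}$, we get $g_1^{\mathrm T}w\equiv0$ on $S$. This is impossible for $n=3$, so $n\ge4$.

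The vector $H_1(g_1,0)$ moves only $z_1$ and changes $g_1^{\mathrm T}w$. So (11) cannot hold, and $\chi_{n-1}\equiv0$ as well. By the symmetric argument, $g_{n-2}\perp\Pi$ on $S$.

*Step 4: the contradiction.* Fix a point of $S$. Small displacements of the leader within $\Pi$ move no follower, so they stay in $S$. Keep the followers fixed, take $u=g_1$, and regard $\eta=A^{-1}Bu$ and the $\dot g_i$ as functions of $z_0$. By Lemma 4 they are analytic on the connected set $\Pi\setminus\{z_1,z_{n-1}\}$. Analytic identities obtained on $S$ therefore extend to all of this set.

On $S$ we have $g_1^{\mathrm T}b_0\equiv0$, whence
$$\dot g_1^{\mathrm T}b_0+u^{\mathrm T}\dot b_0=0.$$
Place $z_0$ on the open segment between $z_{n-1}$ and $z_1$. There $b_0=0$, so (5) shows that all $\dot g_i$ vanish. The first and last lines of (3) give
$$\eta_1=1,\qquad |\eta_{n-1}|=1,\qquad g_{n-2}=\pm g_1.$$
The middle line gives, inductively, $\eta_{i+1}\ne0$ and $g_{i+1}\in\operatorname{span}\{g_{i-1},g_i\}$. Hence $g_1,\dots,g_{n-2}\in\operatorname{span}\{w,g_1\}$. The conclusions about $g_1,\dots,g_{n-2}$ involve only the followers, so they hold at every point of $S$.

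Let $m$ be a unit vector parallel to $\Pi$ and orthogonal to $w$. It is orthogonal to $g_1,\dots,g_{n-2}$. Differentiating $g_{n-2}=\pm g_1$ on $S$ and using (3) yields
$$\frac{\eta_{n-1}\,m^{\mathrm T}g_{n-1}}{\ell_{n-2}}=\pm\frac{\eta_1\,m^{\mathrm T}g_0}{\ell_1}.$$
On $S$ we also have $\ell_0m^{\mathrm T}g_0=-\ell_{n-1}m^{\mathrm T}g_{n-1}\ne0$. Thus
$$\eta_{n-1}\ell_0\ell_1=\mp\,\eta_1\ell_{n-1}\ell_{n-2}.$$
This identity again extends to the segment, where it gives $\ell_0\ell_1=\ell_{n-1}\ell_{n-2}$. But $\ell_0/\ell_{n-1}$ varies along the segment while $\ell_1$ and $\ell_{n-2}$ are fixed, a contradiction. ∎

### C. Observability from the Leader's Bearings

Let $\mathcal O$ consist of the components of $y$ and all their iterated derivatives along the $F_j$. These are analytic functions on $\mathcal X$.

**Lemma 8.** *Under Assumption 2, $\mathcal O$ separates the points of $\mathcal X$, and no nonzero tangent vector to $\mathcal X$ annihilates all of $\mathcal O$.*

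*Proof.* Call $z,\tilde z\in\mathcal M$ *twins* if $z_0=\tilde z_0$ and all functions in $\mathcal O$ agree on them. Under a constant input, each such function is analytic in time, with Taylor coefficients in the span of $\mathcal O$. Hence twins remain twins under a common piecewise constant input. We must show that twins coincide.

*The plane.* Twins have the same $\phi$ and the same $\omega$ for every $u$. By (8) they have the same perimeter. Apply a constant input with $\omega\ne0$ for a short time, and let $\partial=d/d\phi$.

Put $s_i=\sum_{j<i}(\ell_j-\tilde\ell_j)$, so that $s_0=s_n=0$ and $a_i-\tilde a_i=\omega s_i$. The leader's contributions to $\dot\ell_0$ and $\dot\ell_{n-1}$ are the same for both twins. Subtracting the length equations therefore gives
$$(\partial+\tau_{i+1})s_{i+1}=(\partial-\tau_i)s_i,\qquad 0\le i\le n-1.$$
Induction from the two ends shows that $s_i$ is annihilated by both
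$$\prod_{j=1}^{i}(\partial+\tau_j)\qquad\text{and}\qquad\prod_{k=i}^{n-1}(\partial-\tau_k).$$
These polynomials are coprime by Assumption 2. Thus all $s_i$ vanish, and $z=\tilde z$.

*Space.* Call a formation *regular* if all $\chi_i\ne0$, and $P_ig_{i-1}$ and $P_ig_{i+1}$ are independent for $1\le i\le n-3$. Every triangle in $\mathcal M$ is regular.

For $n\ge4$, the proof of Lemma 7 provides points with $\chi_0\chi_{n-1}\ne0$. Near them, by Step 2, the chain can be perturbed freely in $\mathcal C_1$ and $g_0$ freely on its sphere. Thus $\chi_1,\dots,\chi_{n-3}$ are nonconstant, and so is $\chi_{n-2}$ by symmetry. The vectors $P_ig_{i\pm1}$ have constant lengths for these indices, so they are dependent only when $|\chi_i|$ is maximal. By analyticity, the regular formations are open and dense.

By Lemma 1, a small input makes $z$ regular, and a still smaller one makes $\tilde z$ regular too. Inputs can be reversed, so it suffices to treat regular twins.

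At a regular formation, for each $0\le i\le n-3$, there are inputs of two kinds:

- (a) $P_iv_i=0$ and $\eta_{i+1}\ne0$;
- (b) $P_iv_i\notin\operatorname{span}\{P_ig_{i+1}\}$.

To see this, note that rows $2,\dots,n-2$ of $A\eta=Bu$ form a homogeneous three-term recurrence with nonzero outer coefficients. For $i\ge1$, the pair $(\eta_i,\eta_{i+1})$ therefore determines $\eta$. As $B$ has rank two, this pair takes all values, which gives (a) and (b).

For $i=0$, (b) holds because $P_0$ has rank at least two. For (a) take $u=g_0$. Then row 1 is homogeneous too, so $\eta_1=0$ would force $\eta=0$. This is impossible, since the last entry of $Bu$ is $-\chi_{n-1}/\ell_{n-1}\ne0$.

We now prove by induction that $z_i=\tilde z_i$ and $g_i=\tilde g_i$ for all regular twins and $0\le i\le n-2$. The case $i=0$ is given. Suppose the statement holds for some $i\le n-3$. Regular twins remain so under small inputs, so we may differentiate it. This gives $v_i=\tilde v_i$ and
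$$\frac{\eta_{i+1}P_ig_{i+1}-P_iv_i}{\ell_i}=\frac{\tilde\eta_{i+1}P_i\tilde g_{i+1}-P_iv_i}{\tilde\ell_i}.$$
Input (a) shows that $P_i\tilde g_{i+1}\parallel P_ig_{i+1}$. Input (b) then shows that $\ell_i=\tilde\ell_i$. Hence $z_{i+1}=\tilde z_{i+1}$ for all regular twins.

Differentiating once more gives $\eta_{i+1}b_{i+1}=\tilde\eta_{i+1}\tilde b_{i+1}$. Both bisectors have the same nonzero inner product with $g_i$. So $\eta_{i+1}=\tilde\eta_{i+1}$, and input (a) yields $g_{i+1}=\tilde g_{i+1}$. This completes the induction.

Finally, $z_{n-1}$ is the intersection of the line through $z_{n-2}$ along $g_{n-2}$ with the line through $z_0$ along $g_{n-1}$. Thus $z=\tilde z$.

*Tangent vectors.* We use the argument of Hermann and Krener [19]. By the Taylor expansion above, the flows of (6) preserve the common kernel of the differentials of $\mathcal O$. By Lemmas 1, 6 and 7, its dimension is constant on $\mathcal X$. If it were positive, a local level set of a maximal independent family in $\mathcal O$ would contain distinct twins. ∎

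### D. Vector Fields Generated by Memoryless Feedback

A law (2) produces sums of fields $f(y)F_j$. Let $\mathfrak g$ be the closure of the Lie algebra that these fields generate, with $f$ ranging over smooth functions.

**Lemma 9.** *Under Assumption 2, $\mathfrak g$ contains every smooth translation-invariant vector field on $\mathcal M$.*

*Proof.* Below, $f,h,k$ denote smooth functions of $y$. Define
$$\mathfrak m=\{X: fX\in\mathfrak g\ \text{for all } f\},\qquad \mathcal A=\{a\in C^\infty(\mathcal X):a\mathfrak m\subset\mathfrak m\}.$$
Then $\mathfrak m$ is a closed subspace of $\mathfrak g$ containing the generators, and $\mathcal A$ is a closed algebra containing every $f$.

For $X,Y\in\mathfrak m$ put $X\circ_fY=(Xf)Y+(Yf)X$. Direct expansion gives
$$k\,(X\circ_fY)=[kX,fY]-[fkX,Y],$$
$$4(Xf)^2\,Y=3\,(X\circ_fX)\circ_fY-2\,X\circ_f(X\circ_fY).$$
The first identity shows that $X\circ_fY\in\mathfrak m$. The second then shows that $(Xf)^2\in\mathcal A$. By polarization, $(Xf)(Yf)\in\mathcal A$.

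Replacing $X$ by $(Xh)X=\frac12X\circ_hX$ gives
$$(Xh)(Xf)(Yf)\in\mathcal A. \tag{12}$$
In particular $(Xf)^2\,Yf\in\mathcal A$. Replace $f$ by $f+sh$ in this expression, take the coefficient of $s$, and subtract twice (12). The result is $(Xf)^2\,Yh\in\mathcal A$. Hence
$$\sigma\,Yh\in\mathcal A,\qquad \sigma=\sum_j\|F_jy\|^2\in\mathcal A.$$

The function $\sigma$ is positive everywhere. For $d=2$ this follows from (8). For $d\ge3$, (3) gives $\dot g_0\ne0$ whenever $P_0u$ is not a multiple of $P_0g_1$. Polynomials approximate $1/s$ on $(0,\infty)$, so $1/\sigma\in\mathcal A$. Therefore $Yh\in\mathcal A$.

It follows that $h[X,Y]=[hX,Y]+(Yh)X\in\mathfrak g$. So $\mathfrak m$ is a closed Lie algebra, and $\mathfrak m=\mathfrak g$. For $a\in\mathcal A$, the identity
$$(Xa)Y=[X,aY]-a[X,Y]$$
now shows that $Xa\in\mathcal A$. Thus $\mathcal O\subset\mathcal A$, and $\mathcal A=C^\infty(\mathcal X)$ by Lemmas 3 and 8.

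Hence $\mathfrak g$ is a closed module over $C^\infty(\mathcal X)$. By Lemmas 6 and 7 it spans every tangent space of $\mathcal M$. A partition of unity on $\mathcal X$ completes the proof. ∎

### E. Main Convergence Results

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $W$ be a smooth vector field on $\mathcal X$ whose flow is defined on a compact set $K$ for times in $[0,T]$, and let $\delta>0$. For every sufficiently small $\gamma>0$ there is a law (2) such that each solution with $x(0)\in K$ stays in $\mathcal M$ and satisfies*
$$\|x(t)-e^{\gamma tW}x(0)\|\le\delta,\qquad \|z_0(t)-z_0(0)\|\le\delta,\qquad 0\le t\le T/\gamma.$$
*The derivatives of $x(t)$ and $e^{\gamma tW}x(0)$ with respect to $x(0)\in\mathcal X$ also differ by at most $\delta$.*

*Proof.* Extend $W$ to $\mathcal M$ by setting $\dot z_0=0$. By Lemma 9, it is a limit of linear combinations of iterated brackets of fields $f(y)F_j$. Flows depend continuously on the field. So Lemma 2 gives a bounded law $\bar U(t,y)$ for which the solutions of (6) satisfy the estimates with $\gamma=1$.

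These solutions fill a compact subset of $\mathcal X$. Let $\Omega$ be a compact neighborhood of it among the admissible formations. Set $U(t,y)=\gamma\bar U(\gamma t,y)$, which only rescales time in (6).

For small $\gamma$, the speed is below the bound $\bar u$ of Lemma 5. A solution of (1)–(2) then keeps $\varepsilon=0$ while it is in $\Omega$. It therefore equals the unique solution of (6), and so it does not leave $\Omega$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a closed null set $\mathcal N\subset\mathcal X$, not containing $x^*$, with the following property. For each compact $K\subset\mathcal X\setminus\mathcal N$ and each $\delta>0$, there are a neighborhood $\mathcal U$ of $K$ in $\mathbb R^{d(n-1)}$ and two laws of the form (2). Under either law, every solution with $x(0)\in\mathcal U$ exists for all $t\ge0$, is free of collisions, and has $\varepsilon(t)=0$ for $t\ge1$. Moreover:*

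*(i) Under the first law, $z(t)$ converges to a translate of $z^*$, and the leader stays within $\delta$ of its initial position.*

*(ii) The second law is periodic in $t$. Under it, $x(t)$ converges exponentially to a periodic solution that is independent of $x(0)$ and stays within $\delta$ of $x^*$.*

*Proof.* Give $\mathcal X$ a complete Riemannian metric, and let $\mathcal N$ be the cut locus of $x^*$. It is a closed null set, and normal coordinates $\xi$ identify $\mathcal X\setminus\mathcal N$ with a star-shaped open set [20, Ch. 10].

Choose a compact star-shaped neighborhood $K'$ of $K\cup\{x^*\}$ in this chart. Let $W$ be a smooth field equal to $-\xi$ near $K'$. Write $\mathcal B_r=\{\|\xi\|\le r\}$. Fix $\rho>0$ such that $\mathcal B_{2\rho}$ lies in $K'$ and within $\delta$ of $x^*$.

Both laws start with $u=0$ for one unit of time. By Lemma 5, a solution starting at a small distance $r$ from $K$ reaches $\varepsilon=0$ in time $O(r)$. Since follower speeds are at most $2$, it moves by $O(r)$. It then rests, because $\eta=A^{-1}Bu=0$. So $x(1)\in K'$ if $\mathcal U$ is small.

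Next apply Theorem 1 to $W$ and $K'$, with large $T$ and a small tolerance. We obtain a maneuver whose end map $\Phi$ satisfies
$$\Phi(K')\subset\mathcal B_\rho,\qquad \|d\Phi\|\le\tfrac12\ \text{ on }\mathcal B_\rho.$$
During it, solutions from $\mathcal B_\rho$ stay in $\mathcal B_{2\rho}$, and the leader stays within $\delta/2$ of its starting point.

For (ii), repeat the pause and this maneuver periodically. The return map $\Phi$ is a contraction of $\mathcal B_\rho$, and its fixed point gives the periodic solution.

For (i), append further maneuvers $k=1,2,\dots$, each lasting at least one unit of time. With $r=2^{1-k}\rho$, Theorem 1 provides one that takes $\mathcal B_r$ into $\mathcal B_{r/2}$ without leaving $\mathcal B_{2r}$. We also require it to keep the leader within $2^{-k-1}\delta$ of where the maneuver began. Then $x(t)\to x^*$, and $z_0(t)$ converges while staying within $\delta$ of $z_0(0)$.

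In both cases the formation remains admissible, so no two vehicles collide. ∎

### F. Formation Behavior

We first show what happens when Assumption 2 fails.

**Theorem 3.** *Let $d=2$, let Assumption 1 hold, and suppose $\theta_j^*+\theta_k^*=2\pi$ for two followers $j<k$. Then, for almost every $x(0)\in\mathcal X$, no motion of the leader along which $\varepsilon\equiv0$ makes $x(t)$ converge to $x^*$.*

*Proof.* Choose such a pair with $k-j$ minimal, and put $\lambda=\tau_j=-\tau_k$. By minimality, $\tau_i\ne\pm\lambda$ for $j<i<k$. So (10) has a solution with $p_j=1$ that is supported on $j,\dots,k-1$. Hence $e^{-\lambda\phi}\,p^{\mathrm T}\ell$ is conserved, where $\phi$ is followed continuously as a real number.

If $x(t)\to x^*$, then $\phi(t)\to2\pi q$ for some integer $q$. Therefore
$$p^{\mathrm T}\ell(0)=e^{\lambda(\phi(0)-2\pi q)}\,p^{\mathrm T}\ell^*.$$
For each $\phi(0)$, this confines $\ell(0)$ to countably many hyperplanes. ∎

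The resources listed in Remark 1 also have a reason. If $U$ does not depend on $t$, then $\alpha z(t/\alpha)$ is a solution whenever $z(t)$ is, for every $\alpha>0$. So the size cannot be regulated without the clock. In this sense the observation on distances in [3] is correct for all time-invariant laws.

Suppose next that $d=2$ and that $U$ commutes with rotations, so the leader does not use its frame. On $\mathcal M$, the numbers $a_0$ and $a_n$ then depend only on $t$. By (7)–(9),
$$\dot\ell=(a_n-a_0)\frac{N_0\ell}{L}+a_0c$$
for a constant matrix $N_0$. There is $p\ne0$ with $p^{\mathrm T}N_0\ell\equiv L$ if $N_0$ is invertible, and with $p^{\mathrm T}N_0=0$ otherwise. In both cases $p^{\mathrm T}(\ell-\tilde\ell)$ is constant for any two solutions in $\mathcal M$. So an open set of such solutions cannot converge to a common polygon.

## V. Examples

*A rectangle.* Let $d=2$, $n=4$ and $\theta_i^*=\pi/2$. Then (7) reads
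$$\dot\ell_1=2a_1+\omega\ell_1,\qquad \dot\ell_2=2a_1+\omega(2\ell_1+\ell_2).$$
A motion with $\omega=0$ adds the same amount to both sides. A motion with $a_1=0$ turns the rectangle about vehicle 1. Turning it by $\varphi$ multiplies $\ell_1$ by $e^{\varphi}$ and adds $2\varphi$ to the aspect ratio $\ell_2/\ell_1$, while all four angles remain right.

*An L-shaped hexagon.* Five angles equal $\pi/2$ and one equals $3\pi/2$. In the plane, Theorem 2 applies if the leader occupies the reflex corner, and Theorem 3 applies otherwise. If the vehicles may leave the plane, Theorem 2 applies with any of them as leader.

*A hexagon on a cube.* Let $d=3$, and let the edges be the three coordinate vectors followed by their negatives. All followers run the same law, with $\theta_i^*=\pi/2$, and $\mathcal X$ has dimension ten. Here all $\chi_i$ vanish, which is the situation covered by Steps 3 and 4 of Lemma 7. The leader regulates all ten coordinates.

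## VI. Conclusions

A circular sensing graph is enough for shape and size control with bearing-only measurements. One vehicle with a memoryless time-varying law suffices, while the others keep the sign law of [3]. This holds for every admissible target in dimension three or more. In the plane, for motions in which the followers hold their angles, it holds exactly when no two follower angles add up to $2\pi$.

The initial formation must lie near a compact subset of the target's component that avoids a null set. The analysis also assumes exact measurements and single-integrator vehicles. The maneuvers are built from nested brackets and may be very long for large $n$. Natural next questions are how long they must be, and how much additional leaders can shorten them.

## References

[1] M. Basiri, A. N. Bishop and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, 2010.

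[2] S. Zhao, F. Lin, K. Peng, B. M. Chen and T. H. Lee, "Distributed control of angle-constrained circular formations using bearing-only measurements," arXiv:1210.7410, 2012.

[3] S. Zhao, F. Lin, K. Peng, B. M. Chen and T. H. Lee, "Finite-time stabilization of circular formations using bearing-only measurements," arXiv:1303.2409, 2013.

[4] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[5] G. Jing, G. Zhang, H. W. J. Lee and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," arXiv:1803.04276, 2018.

[6] L. Chen, M. Cao and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542, 2019.

[7] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, 2025.

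[8] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Bearing-only formation control under persistence of excitation," arXiv:2009.00209, 2020.

[9] J. Zhao, Y. Wu and H. Garcia de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[10] J.-P. Laumond, "Controllability of a multibody mobile robot," *IEEE Trans. Robotics and Automation*, vol. 9, 1993.

[11] A. Rahmani, M. Ji, M. Mesbahi and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control and Optimization*, vol. 48, 2009.

[12] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," *Proc. 30th IEEE Conf. Decision and Control*, 1991.

[13] H.-B. Dürr, M. S. Stanković, C. Ebenbauer and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, 2013.

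[14] R. Suttner and Z. Sun, "Formation shape control based on distance measurements using Lie bracket approximations," *SIAM J. Control and Optimization*, vol. 56, 2018.

[15] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Mathematics of Control, Signals, and Systems*, vol. 7, 1994.

[16] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," *J. Dynamical and Control Systems*, vol. 28, 2022.

[17] A. Agrachev and Yu. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[18] L. Nachbin, "Sur les algèbres denses de fonctions différentiables sur une variété," *C. R. Acad. Sci. Paris*, vol. 228, 1949.

[19] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[20] J. M. Lee, *Introduction to Riemannian Manifolds*, 2nd ed. Springer, 2018.
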